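# Spectral convergence of pathwise dual maximisation for perpetual stopping problems with regular boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pathwise dual maximisation solves an optimal stopping problem by minimising, over a finite-dimensional space of martingales, the largest penalised reward seen on $N$ simulated paths. The usual target is the Doob martingale, whose integrand has a kink on the exercise boundary. We show that this kink need not limit the method. We consider discounted perpetual stopping of a uniformly elliptic diffusion in dimension $d$, with smooth data, a bounded connected continuation region, and a positive cost of waiting on its boundary. Three properties turn out to be equivalent: the exercise boundary has no singular point; some surely optimal martingale is generated by a $C^\infty$ function; the worst-path duality gap over martingales generated by polynomials of degree $n$ decays faster than every power of $n$. For analytic data the decay is then geometric, although the Doob martingale stays at distance at least of order $n^{-3/2}$ from these spaces. For a regular boundary, the estimator from $N$ paths has error $O(N^{-s})$ for every $s$, and $O(\exp(-cN^{1/(3d+6)}))$ for analytic data. Rates of the same type hold for interpolated Euler paths with polynomially small step, even if they are simulated with a wrong drift.

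Keywords: optimal stopping problem, surely optimal martingale, free boundary, spectral convergence

AMS Subject Classification: 60G40, 65C05, 35R35.

## 1 Introduction

Let $X$ be the diffusion in $\mathbb{R}^d$ given by

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,$$

where $\mu,\sigma$ are smooth, bounded and Lipschitz, and $\sigma\sigma^T$ is uniformly positive definite. Let $\zeta$ be the exit time from a bounded smooth domain $D\ni x_0$. For $r>0$ and $g\in C(\overline D)$ put $Z_t=e^{-rt}g(X_t)$. The quantity to be computed is

$$Y^*=v(x_0),\qquad v(x)=\sup_{\tau\le\zeta}\mathbb{E}_x Z_\tau . \tag{1}$$

By the duality of Rogers [22] and Haugh and Kogan [15],

$$Y^*=\inf_M \mathbb{E}\,Z(M),\qquad Z(M)=\max_{0\le t\le\zeta}(Z_t-M_t),$$

where $M$ runs through the uniformly integrable martingales starting at zero. Following [24], $M$ is called *surely optimal* if $Z(M)=Y^*$ almost surely. The standard example is the Doob martingale $M^*_t=\int_0^{t\wedge\zeta}e^{-rs}(\nabla v^T\sigma)(X_s)\,dW_s$.

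Desai, Farias and Moallemi [11] minimise the sample mean of $Z(M)$ over a finite-dimensional space, and Belomestny [3] adds a variance penalty. Belomestny, Hildebrand and Schoenmakers [4] replace the sample mean by the sample maximum. Their error bound has two ingredients. One is the rate at which the basis approximates a surely optimal martingale, which they take to be algebraic and discuss for $M^*$. The other is the probability of a random covering event.

We study their method for polynomial bases. Let $L$ be the generator of $X$ and $H=r-L$. For $\phi\in C^2(\overline D)$ and $t\le\zeta$ set

$$M^\phi_t=e^{-rt}\phi(X_t)-\phi(x_0)+\int_0^te^{-rs}H\phi(X_s)\,ds. \tag{2}$$

Along the diffusion this equals $\int_0^te^{-rs}(\nabla\phi^T\sigma)(X_s)\,dW_s$, but (2) makes sense along every continuous path. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$. Given $N$ paths, the problem of [4] is the convex program

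$$Y_{n,N}=\inf_{\phi\in\mathcal P_n}\ \max_{i=1,\dots,N}Z^{(i)}(M^\phi). \tag{3}$$

Its counterpart without sampling is

$$Y_n=\inf_{\phi\in\mathcal P_n}\operatorname{ess\,sup}Z(M^\phi)\ \ge\ Y^*. \tag{4}$$

The second derivatives of $v$ jump across the exercise boundary, and the basis carries no information about where this boundary lies. One would therefore expect slow algebraic convergence. This is indeed the case for the approximation of $M^*$ (Proposition 2.4), the martingale that the recent methods [1, 5] are designed to select.

The subject of this paper is that (3) and (4) can do much better. A surely optimal martingale must agree with $M^*$ until the first optimal stopping time, but afterwards it only has to satisfy an inequality [5, Theorem 2.9]. We use this freedom to remove the kink. Suppose that the continuation region is connected and relatively compact in $D$, that $g$ is smooth near the stopping region, and that $Hg>0$ where the two regions meet. We prove the following.

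* The gap $Y_n-Y^*$ decays faster than every power of $n$ if and only if the exercise boundary is regular. For analytic data the decay is then geometric (Theorem 2.2).
* For a regular boundary, $n^{3d+6}$ paths suffice for (3) to recover the price at such rates. The same holds for the value function and the hedge on the continuation region, and for an exercise rule (Theorem 3.2).
* Polynomially many Euler paths with polynomially small step also suffice, with any bounded Lipschitz drift and without likelihood weights.

We know of no earlier super-polynomial rate for a Monte Carlo method in multidimensional optimal stopping. For linear problems, geometric convergence was obtained by Gobet and Maire [14] with iterated control variates.

The closest work on the dual side concerns *harmonic* majorants of the reward. Beibel and Lerche [2] and Jourdain and Martini [18] use them in one dimension. Christensen [8] turns them into a semi-infinite linear program and observes high accuracy. Christensen, Kallsen and Lenga [10] ask when a harmonic majorant coincides with the value function on the continuation region; this can fail. We need harmonicity only on the continuation region, and superharmonicity beyond it. The idea that a smooth dual optimiser speeds up a polynomial relaxation appears, for volume computation, in [25].

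Section 2 constructs the smooth martingale and characterises the convergence of (4). Section 3 treats (3) and discusses the assumptions, and Section 4 verifies them for a family of problems in every dimension. The longer proofs are in the Appendix. Throughout, $A$ and $c$ denote positive constants that may depend on the problem and change from line to line. They never depend on $n$ or $N$.

## 2 Smooth surely optimal martingales

In this section we first state the characterisation. We then construct the martingale on which it rests, and finally compare it with the Doob martingale.

Write $\Omega=\{x\in D: v(x)>g(x)\}$ and $S=\overline D\setminus\Omega$.

**Assumption 2.1** *The set $\Omega$ is connected, $x_0\in\Omega$ and $\overline\Omega\subset D$. The reward $g$ is smooth on a neighbourhood of $S$, and $f:=Hg$ is positive on $\partial\Omega$.*

We say that *the data are analytic* if, in addition, $\mu,\sigma$ are real analytic near $\overline\Omega$ and $g$ is real analytic near $\partial\Omega$.

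Let $\mathcal C$ be the interior of $\overline\Omega$. We call $\Gamma=\partial\mathcal C\subset\partial\Omega$ the *exercise boundary* and write $\theta$ for the exit time from $\mathcal C$. By Lemma A.1, the set $\mathcal C\setminus\Omega$ is null, $Hv=0$ in $\mathcal C$, and $u:=v-g$ vanishes on $\Gamma$ together with its gradient. In particular

$$Z_\theta=Y^*+M^*_\theta . \tag{5}$$

A point of $\Gamma$ is *regular* if $S$ has positive lower Lebesgue density there, and *singular* otherwise. We call $\Gamma$ regular if all its points are.

**Theorem 2.2** *There is a number $s_0$, depending only on $d$, such that under Assumption 2.1 the following are equivalent.*

*(a) $\Gamma$ is regular.*

*(b) $M^w$ is surely optimal for some $w\in C^\infty(\overline D)$.*

*(c) $Y_n-Y^*=O(n^{-s})$ for every $s$.*

*(d) $Y_n-Y^*=O(n^{-s_0})$.*

*If the data are analytic, they are also equivalent to*

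*(e) $Y_n-Y^*\le Ae^{-cn}$ for some $A,c>0$.*

Thus no analytic problem has an intermediate rate. Either the gap decays geometrically, or it exceeds $n^{-s_0}$ infinitely often.

Call $w\in C^\infty(\overline D)$ an *exact majorant* if

$$w\ge g\ \text{ and }\ Hw\ge0\ \text{ on }\overline D,\qquad w=v\ \text{ on }\overline\Omega .$$

For such $w$, along every continuous path from $x_0$ and for $t\le\zeta$,

$$Z_t-M^w_t=Y^*-e^{-rt}(w-g)(X_t)-\int_0^te^{-rs}Hw(X_s)\,ds\ \le\ Y^*, \tag{6}$$

with equality at $t=\theta$ whenever $\theta<\infty$. Along the same paths, (2) gives

$$|M^\phi_t|\le A\|\phi\|_{C^2(\overline D)}. \tag{7}$$

**Proposition 2.3** *Let Assumption 2.1 hold and let $\Gamma$ be regular. Then there are exact majorants $w_n$ and polynomials $\phi_n\in\mathcal P_n$ such that $\varepsilon_n:=\|\phi_n-w_n\|_{C^2(\overline D)}$ is $O(n^{-s})$ for every $s$. If the data are analytic, one can achieve $\varepsilon_n\le Ae^{-cn}$.*

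**Proof.** *Step 1: continuation across $\Gamma$.* By Lemma A.2, $\Gamma$ is a smooth hypersurface and $v$ is smooth on $\overline{\mathcal C}=\overline\Omega$. Put $\delta(x)=\operatorname{dist}(x,\overline\Omega)$. We claim that, for small $\eta$, the restriction $v|_{\overline\Omega}$ has a smooth extension $\tilde v$ with

$$H\tilde v\ge0,\qquad \tilde v-g\ge c_1\delta^2\qquad\text{on }\ \mathcal N=\{x\notin\mathcal C:\delta(x)\le\eta\}, \tag{8}$$

where $c_1>0$. On $\Gamma$ we have $u=0$, $\nabla u=0$ and, from the inside, $Hu=-f$. With $\nu$ the inner normal, this gives

$$\partial_\nu^2u=2f/|\sigma^T\nu|^2>0 . \tag{9}$$

Hence every smooth extension satisfies the second inequality in (8) near $\Gamma$.

For analytic data, take the analytic continuation from Lemma A.2. It satisfies $H\tilde v=0$.

In general, start from any smooth extension $v^0$. The function $E(t)=\max_{\delta\le t}|Hv^0|$ is nondecreasing and is $O(t^k)$ for every $k$. Let $\varrho$ be a smooth probability density supported in $[1,2]$ and put $\tilde E(t)=\int E(st)\varrho(s)\,ds$. Then $\tilde E\ge E$ is nondecreasing and $|\tilde E^{(k)}(t)|\le A_kt^{-k}E(2t)$. So $\tilde E$ is smooth and vanishes to infinite order at $0$.

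Define $\psi$ by $\psi''=\tilde E$ and $\psi(0)=\psi'(0)=0$. Since $0\le\psi'\le t\psi''$ and $0\le\psi\le t^2\psi''$, for small $\delta$ we have

$$-H[\psi(\delta)]=\tfrac12\psi''(\delta)|\sigma^T\nabla\delta|^2+\psi'(\delta)L\delta-r\psi(\delta)\ge c_2\tilde E(\delta)$$

with $c_2>0$. Thus $\tilde v=v^0-\psi(\delta)/c_2$ satisfies (8).

*Step 2: a regularised minimum.* Put $\kappa=c_1\eta^2/8$. By Lemma A.1, $H(g+\kappa/2)\ge r\kappa/2$ on $S$. Approximating in $C^2$, we find a polynomial $P$ with

$$g<P<g+\kappa,\qquad HP\ge0\qquad\text{on } S.$$

Let $\Phi$ be smooth and concave, with $\Phi(y)=y$ for $y\le0$ and $\Phi$ constant on $[1,\infty)$. Put $y=(\tilde v-P)/\kappa$ and

$$w=\begin{cases}v&\text{on }\mathcal C,\\ P+\kappa\Phi(y)&\text{on }\mathcal N,\\ P+\kappa\Phi(1)&\text{elsewhere.}\end{cases}$$

Near $\Gamma$ we have $y<0$ and hence $w=\tilde v$. For $\eta/2\le\delta\le\eta$ we have $y>1$ by (8). So $w$ is smooth.

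On $\mathcal N$ we have $w\ge\min(\tilde v,P)\ge g$ and

$$Hw=\Phi'(y)H\tilde v+(1-\Phi'(y))HP-\frac\kappa2\Phi''(y)|\sigma^T\nabla y|^2+r\kappa\big(\Phi(y)-y\Phi'(y)\big).$$

All four terms are nonnegative, because $0\le\Phi'\le1$, $\Phi''\le0$, and $\Phi(y)-y\Phi'(y)\ge\Phi(0)=0$ by concavity. Outside $\mathcal N$ the required inequalities are clear. Hence $w$ is an exact majorant, and Jackson's theorem gives the first assertion with $w_n=w$.

*Step 3: analytic data.* We let $\Phi$ depend on an integer $m$. Convolving a step function with $m$ mollifiers of width of order $1/m$, as in [17, Section 1.4], we may choose $\Phi'$ so that $|\Phi^{(j)}|\le(Am)^j$ for $1\le j\le m$.

The function $y$ is analytic near $\mathcal N$. For $1\le|\beta|=k\le m$, the chain rule and Cauchy's estimates give

$$|\partial^\beta\Phi(y)(x)|\le\sum_{j=1}^k\frac{(Am)^j}{j!}\Big|\partial^\beta\big[(y-y(x))^j\big](x)\Big|\le A^kk!\sum_{j=1}^k\frac{(Am)^j}{j!}\le(A'm)^k .$$

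So $w-P-\kappa\Phi(1)$ has compact support in $D$, and its derivatives of order $k\le m$ are at most $A(Am)^k$.

Expand this function in a Fourier series on a cube containing $D$. The coefficient at frequency $\xi$ is at most $A\min(1,(Am/|\xi|)^m)$. For a large constant $A_1$, discarding the frequencies $|\xi|>A_1m$ therefore costs at most $Ae^{-m}$ in $C^2$. Replacing each remaining exponential by its Taylor polynomial of degree $A_2m$, with $A_2$ a sufficiently large integer, costs the same. It remains to take $m=\lfloor n/A_2\rfloor$. ∎

**Proof of Theorem 2.2.** Proposition 2.3 and (6) give (a)⇒(b). Together with (7) they give (a)⇒(e) for analytic data. Jackson's theorem and (7) give (b)⇒(c). Each of (c) and (e) implies (d). The remaining implication (d)⇒(a) is proved in Section C of the Appendix. ∎

The Doob martingale behaves quite differently, however smooth the data are.

**Proposition 2.4** *Let Assumption 2.1 hold and let $\Gamma$ be regular. Then*

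$$\inf_{\phi\in\mathcal P_n}\|M^\phi_\zeta-M^*_\zeta\|_{L^2}\ge cn^{-3/2}.$$

**Proof.** The discounted occupation density of $X$ in $D$ is bounded below on compact subsets. By Itô's isometry, the squared norm is therefore at least $c\int|\nabla\phi-\nabla v|^2$, where the integral is over a tube $\{x+s\nu(x):x\in\Gamma,\ |s|\le\eta\}$.

On each normal segment, $\nu\cdot\nabla\phi$ is a polynomial in $s$ of degree less than $n$. By (9), $\nu\cdot\nabla v=k(x)s_++R_x(s)$, with $k\ge c$ and $R_x$ bounded in $W^{2,\infty}$. The $L^2$ error of best polynomial approximation is $O(n^{-2})$ for $R_x$. For $s_+$ it has exact order $n^{-3/2}$, since the normalised Legendre coefficients of $s_+$ of even index $j$ have exact order $j^{-2}$. Integration over $\Gamma$ finishes the proof. ∎

## 3 Convergence analysis of the empirical problem

We now turn to (3). Since (6) holds along every continuous path, the law of the paths matters only through the directions in $\mathcal P_n$ that they test. We allow two sampling schemes.

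**(E)** The paths are $N\ge n^{3d+6}$ independent copies of $X$.

**(P)** A bounded Lipschitz drift $\tilde\mu$ is fixed. The paths are $N\ge n^p$ independent, linearly interpolated Euler approximations, with step $\Delta\le n^{-p}$, of $d\tilde X=\tilde\mu(\tilde X)dt+\sigma(\tilde X)dW$, $\tilde X_0=x_0$.

In both cases each path is followed until it leaves $D$, and (2) is evaluated with the operator $H$ of the original problem.

Put $\|\phi\|=\max_{\overline\Omega}|\nabla\phi|$. This is a norm on $\mathcal P_n$ modulo constants, and constants generate the zero martingale. The analogue of the covering event of [4] is

$$\mathcal E_{n,N}=\Big\{\max_{i=1,\dots,N}\big(-M^{\phi,(i)}_{\theta^{(i)}}\big)\ge\tfrac14n^{-2d-5}\|\phi\|\ \text{ for all }\phi\in\mathcal P_n\Big\}.$$

The next result is proved in Section D of the Appendix.

**Theorem 3.1** *Let Assumption 2.1 hold and let $\Gamma$ be regular. Under (E), $\mathbb{P}(\mathcal E_{n,N})\ge1-e^{-n}$ for all large $n$. The same holds under (P) if $p$ is sufficiently large, depending on the problem and on $\tilde\mu$.*

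**Theorem 3.2** *In either setting of Theorem 3.1 there is a deterministic sequence $\delta_n$, which is $O(n^{-s})$ for every $s$ and at most $Ae^{-cn}$ for analytic data, such that the following holds on $\mathcal E_{n,N}$. The infimum in (3) is attained. For every minimiser $\hat\phi$, the polynomial $\hat w=\hat\phi-\hat\phi(x_0)+Y_{n,N}$ satisfies*

$$\max_{\overline\Omega}\big(|\hat w-v|+|\nabla\hat w-\nabla v|\big)\le\delta_n. \tag{10}$$

*In particular $|Y_{n,N}-Y^*|\le\delta_n$. For every $\epsilon\ge\delta_n$, the rule $\hat\tau=\inf\{t:\hat w(X_t)\le g(X_t)+\epsilon\}$, applied to an independent copy of $X$, has expected reward at least $Y^*-2\epsilon$.*

**Proof.** We use the sharp-minimum argument of [4, Appendix D]. Let $F$ be the objective in (3), and take $w_n,\phi_n$ from Proposition 2.3. By (6) and (7),

$$F(\phi_n)\le Y^*+A\varepsilon_n. \tag{11}$$

For arbitrary $\phi$, evaluate the $i$th path at $\theta^{(i)}$, where (6) is an equality. On $\mathcal E_{n,N}$ this gives

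$$F(\phi)\ge Y^*-A\varepsilon_n+\max_i\big(-M^{\phi-\phi_n,(i)}_{\theta^{(i)}}\big)\ge Y^*-A\varepsilon_n+\tfrac14n^{-2d-5}\|\phi-\phi_n\|.$$

So the continuous function $F$ is coercive modulo constants and has a minimiser. Moreover

$$|Y_{n,N}-Y^*|\le A\varepsilon_n,\qquad\|\hat\phi-\phi_n\|\le An^{2d+5}\varepsilon_n .$$

Every point of the smooth connected domain $\mathcal C$ is joined to $x_0$ by a curve in $\mathcal C$ of bounded length. Hence (10) holds with $\delta_n=An^{2d+5}\varepsilon_n$.

By (10), $\hat\tau\le\theta$ and $g(X_{\hat\tau})\ge v(X_{\hat\tau})-2\epsilon$. The last claim follows because $e^{-rt}v(X_t)$ is a bounded martingale up to $\theta$. ∎

**Corollary 3.3** *Let Assumption 2.1 hold and let $\Gamma$ be regular. Use $N$ independent copies of $X$ and $n=\lfloor N^{1/(3d+6)}\rfloor$. Then $\|Y_{n,N}-Y^*\|_{L^2}=O(N^{-s})$ for every $s$. If the data are analytic,*

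$$\|Y_{n,N}-Y^*\|_{L^2}\le A\exp\big(-cN^{1/(3d+6)}\big).$$

*For the Euler paths of (P) with step $\Delta\le 1/N$, the same holds with $3d+6$ replaced by the exponent $p$ of Theorem 3.1.*

**Proof.** Taking $t=0$ and using (11), we have $g(x_0)\le Y_{n,N}\le Y^*+A\varepsilon_n$ for every sample. So the complement of $\mathcal E_{n,N}$ contributes at most $Ae^{-n}$ to the mean square error. ∎

**Remark 3.4** Under (P), the processes (2) need not be martingales for the sampling law. Nevertheless the error contains no term of order $\Delta$ and no term in $\tilde\mu-\mu$. The proof uses that the maximum over $t$ and the integral in (2) are taken along the whole polygon, so that (3) is a semi-infinite linear program. Note also that (10) concerns $\overline\Omega$ only. We make no claim about $M^{\hat\phi}$ after time $\theta$ on new paths.

### 3.1 Discussion of conditions

The results concern perpetual problems with continuous exercise and a bounded continuation region. Finite maturities, discrete exercise dates and jumps are not covered. The constants depend on the dimension, and we have not optimised the exponent $3d+6$.

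By Theorem 2.2, regularity of $\Gamma$ is necessary for super-polynomial convergence of (4). It holds whenever $S$ contains a cone at each point of $\Gamma$. Singular points do occur in obstacle problems [23], but for the model equation $\Delta u=1_{\{u>0\}}$ they are generically absent in dimension at most four [12].

The following criterion requires no knowledge of the exercise boundary.

**Proposition 3.5** *Let $X$ be a Brownian motion, $g\in C^\infty(\mathbb{R}^d)$ and $f=rg-\frac12\sum_i\partial_i^2g$. Suppose that $\liminf_{|x|\to\infty}f(x)>0$ and that, for some $\lambda\in\mathbb{R}$,*

$$x\cdot\nabla f(x)>\lambda f(x)\qquad\text{for all }x\ne0. \tag{12}$$

*If $D$ contains a sufficiently large ball about the origin and $0,x_0\in\Omega$, then Assumption 2.1 holds and $\Gamma$ is regular.*

**Proof.** Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Fix $a>0$ with $ra\ge-\inf f$. For large $R$, the function $g+a\chi(\cdot/R)$ dominates $g$ and satisfies $H\big(g+a\chi(\cdot/R)\big)\ge0$. It therefore dominates $v$, and $\Omega\subset B(0,R)$. We take $D\supset\overline{B(0,R)}$.

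Put $h=(\lambda+2)u-x\cdot\nabla u$. In $\Omega$ we have $Hu=-f$, and a direct computation gives

$$Hh=x\cdot\nabla f-\lambda f+2ru .$$

The right-hand side is positive on $\overline\Omega$, by (12) and because $u(0)>0$. For a unit vector $e$, the function $H\partial_eu=-\partial_ef$ is bounded in $\Omega$. Both $h$ and $\partial_eu$ vanish on $\partial\Omega$. The maximum principle thus yields an $\epsilon>0$ with

$$h\ge\epsilon|\nabla u|\qquad\text{in }D. \tag{13}$$

By (13) and Gronwall's lemma, if $u$ vanishes at a point then it vanishes further out on the same ray. So $\Omega$ is star-shaped, hence connected.

Let $x_*\in\partial\Omega$. If $x$ and $e$ both lie in $B(x_*,\epsilon/2)$, then (13) gives $e\cdot\nabla u(x)\le(\lambda+2)u(x)$. Therefore $u(x_*+se)=0$ for all such $e$ and all small $s>0$, and $S$ contains a cone at $x_*$.

It remains to show $f(x_*)>0$. By Lemma A.1, $f(x_*)\ge0$ and $\{f<0\}\cap D\subset\Omega$. Suppose $f(x_*)=0$. Then $\nabla f(x_*)\ne0$ by (12), so $\Omega$ contains a ball touching $x_*$. Hopf's lemma gives $h\ge cs$ at distance $s$ along its inner normal. On the other hand, $u\ge0$, $u(x_*)=0$ and $|Hu|\le As$ on $B(x_*,4s)$. Harnack's inequality and the interior gradient estimate give $u\le As^3$ and $|\nabla u|\le As^2$ on $B(x_*,s)$. Thus $h\le As^2$, a contradiction. ∎

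## 4 Example

Let $X$ be a Brownian motion in $\mathbb{R}^d$. Let $g$ be a homogeneous polynomial of degree $m\ge2$ that is positive away from the origin. The case $m=2$ is studied in [9]. Here $f\to\infty$ at infinity, $v(0)>0=g(0)$, and Euler's identity gives

$$x\cdot\nabla f-(m-2)f=2rg>0\qquad(x\ne0).$$

So Proposition 3.5 applies, and the data are analytic. For every dimension, every such $g$, every sufficiently large $D$ and every $x_0\in\Omega$, we obtain

$$Y_n-Y^*\le Ae^{-cn},\qquad \|Y_{n,N}-Y^*\|_{L^2}\le A\exp\big(-cN^{1/(3d+6)}\big),$$

the latter with exact paths and $n$ as in Corollary 3.3.

The simplest case shows the mechanism. For $d=1$, $r=1/2$ and $g(x)=x^2$ one has $\Omega=(-b,b)$ with $b\tanh b=2$. The Doob integrand $v'$ has kinks at $\pm b$. The function $b^2\cosh x/\cosh b$ equals $v$ on $\Omega$ and dominates $g$ everywhere, so it is an exact majorant of the kind used in [2]. In general the continuation of $v$ is available only near $\Gamma$, and Step 2 of Proposition 2.3 supplies the rest.

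## A Obstacle problems and polynomials

This section states the classical results on which we rely. Beyond them we use only standard linear elliptic theory and stochastic calculus.

**Lemma A.1** [6], [13, Chapters 1 and 2] *The function $v$ is continuous and $Hv=0$ in $\Omega$. Suppose that $\overline\Omega\subset D$ and $g$ is smooth near $S$. Then $v\in C^{1,1}_{\rm loc}(D)$, $f\ge0$ on $S$, and $u$ and $\nabla u$ vanish on $S\cap D$. Where $g$ is smooth, $Hu=-f1_\Omega$ almost everywhere. If $f>0$ on $\partial\Omega$, then $\partial\Omega$ is Lebesgue null.*

**Lemma A.2** [7], [19], [13, Chapter 2] *Let Assumption 2.1 hold and let $x\in\Gamma$ be regular. Near $x$, the set $\partial\Omega$ is a smooth hypersurface with $\Omega$ on exactly one side, and $v|_\Omega$ is smooth up to it. If the data are analytic, the hypersurface is analytic and $v|_\Omega$ continues analytically across it.*

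Write $B_{\mathbb C}(x,\rho)$ for a ball in $\mathbb{C}^d$. The next lemma consists of the Bernstein–Walsh inequality for a real ball and the two-constants theorem.

**Lemma A.3** [20, Chapters 4 and 5] *(i) Let $P\in\mathcal P_n$ satisfy $|P|\le1$ on a real ball $B$. Then $|P(z)|\le\exp(An\operatorname{dist}(z,B)^{1/2})$ for $z\in\mathbb{C}^d$, where $A$ depends only on $d$ and the radius of $B$.*

*(ii) For each $a>0$ there is $\gamma=\gamma(a,d)\in(0,1)$ with the following property. Let $V$ be plurisubharmonic and at most $m\ge0$ on $B_{\mathbb C}(x,2\rho)$, where $x\in\mathbb{R}^d$. If $V\le0$ on a real ball of radius $a\rho$ contained in $B(x,\rho)$, then $V\le\gamma m$ on $B_{\mathbb C}(x,\rho)$.*

## B An inverse inequality for stopped martingales

Assumption 2.1 is in force, but $\Gamma$ may have singular points. Let $G$ be the occupation density defined by

$$\mathbb{E}\int_0^\theta e^{-2rt}h(X_t)\,dt=\int_{\mathcal C}Gh .$$

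It is positive in the connected set $\mathcal C$, and it solves $(2r-L^*)G=0$ away from $x_0$.

**Lemma B.1** *There are $a=a(d)>0$ and $\rho_0,c>0$ with the following property. Let $x\in\overline\Omega$ and $\rho\le\rho_0$, and use linear coordinates in which $\sigma\sigma^T(x)=I$. Then $B(x,\rho)\cap\mathcal C$ contains a ball of radius $a\rho$ on which $G\ge c\rho^2$.*

**Proof.** Consider a thin layer $\mathcal U=\{y\in\mathcal C:\operatorname{dist}(y,\Gamma)<2\eta\}$ whose closure avoids $x_0$. There

$$(2r-L^*)u=-f+O(u+|\nabla u|)\le0.$$

The operator $2r-L^*$ satisfies the maximum principle in $\mathcal U$, because the occupation density for $D$ is a solution that is positive on $\overline{\mathcal U}$. Now $u=0$ on $\Gamma$, while $G$ is bounded below on the rest of $\partial\mathcal U$. Hence

$$G\ge cu\qquad\text{in }\mathcal U. \tag{14}$$

If $\operatorname{dist}(x,\Gamma)\ge\eta$ the claim is clear, so suppose the contrary. Choose $x'\in\Omega$ with $|x'-x|<\rho/4$. For small $\rho_0$, on $B(x,2\rho)$ we have $f(x)/2\le f\le2f(x)$ and $\big|H|\cdot-x'|^2\big|\le2d$. The function

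$$U=u-f(x)|\cdot-x'|^2/(4d)$$

then satisfies $HU\le0$ in $\Omega\cap B(x',\rho/2)$. It is positive at $x'$ and nonpositive on $\partial\Omega$. By the maximum principle there is $x''\in\partial B(x',\rho/2)$ with $u(x'')\ge f(x)\rho^2/(16d)$.

Since $u\ge0$ and $|Hu|\le2f(x)$, Harnack's inequality gives, for $a\le1/4$,

$$\inf_{B(x'',a\rho)}u\ \ge\ u(x'')/A_d-A_d\,a^2\rho^2f(x).$$

For small $\rho_0$ the constant $A_d$ depends only on $d$, because at this scale the coefficients of $L$ are close to those of Brownian motion. For $a$ small in terms of $d$, we get $u\ge c\rho^2$ on $B(x'',a\rho)$. This ball therefore lies in $\Omega$, and (14) applies. ∎

**Lemma B.2** *There is $\alpha=\alpha(d)>0$ such that every $P\in\mathcal P_n$ with $|P|\le1$ on $\overline\Omega$ satisfies*

$$|\partial^\beta P(x)|\le An^{|\beta|/\alpha}\qquad\text{for }|\beta|\le2,\quad\operatorname{dist}(x,\overline\Omega)\le n^{-1/\alpha}.$$

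*If $\Gamma$ is regular, one can take $\alpha=1/2$.*

**Proof.** The function $V=n^{-1}\log|P|$ is plurisubharmonic. By Lemma A.3(i) it is bounded above on bounded sets, uniformly in $P$ and $n$. Fix $x\in\overline\Omega$, and apply Lemmas B.1 and A.3(ii) at the radii $2^{-j}\rho_0$. This gives $V\le A\rho^\alpha$ on $B_{\mathbb C}(x,\rho)$, where $2^{-\alpha}=\gamma(a(d),d)$.

If $\Gamma$ is regular, every $x\in\overline\Omega$ lies in a closed ball of fixed radius contained in $\overline\Omega$. Lemma A.3(i) then gives the same bound with $\alpha=1/2$.

In either case $|P|\le A$ within complex distance $2n^{-1/\alpha}$ of $\overline\Omega$. Cauchy's estimates finish the proof. ∎

**Lemma B.3** *Let $q=(d+2)/\alpha+1$. For all large $n$ and every $\phi\in\mathcal P_n$ with $\|\phi\|=1$,*

$$\mathbb{P}\big(M^\phi_\theta\le-n^{-q}\big)\ge n^{-q}.$$

*Consequently $\|\phi\|\le n^{2q}\,\mathbb{E}|M^\phi_\theta|$ for all $\phi\in\mathcal P_n$.*

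**Proof.** Write $\xi=M^\phi_\theta$, and let $x\in\overline\Omega$ maximise $|\nabla\phi|$. By Lemma B.2, $|\nabla\phi|\ge1/2$ on $B(x,cn^{-1/\alpha})$. Itô's isometry and Lemma B.1 give

$$\mathbb{E}\xi^2\ge c\int_{\mathcal C}G|\nabla\phi|^2\ge cn^{-(d+2)/\alpha}=cn^{1-q}.$$

The quadratic variation of $M^\phi$ up to $\theta$ is bounded by a constant. So $\mathbb{E}\xi=0$ and $\mathbb{P}(|\xi|>t)\le2e^{-ct^2}$. The event $\{|\xi|>\log n\}$ therefore contributes $o(n^{-q})$ to the first two absolute moments, and

$$\mathbb{E}\xi_-=\tfrac12\mathbb{E}|\xi|\ge cn^{1-q}/\log n .$$

On the other hand,

$$\mathbb{E}\xi_-\le n^{-q}+\mathbb{P}(\xi\le-n^{-q})\log n+o(n^{-q}).$$

Thus $\mathbb{P}(\xi\le-n^{-q})\ge cn^{1-q}/\log^2n$, which proves the claim. ∎

## C Proof of (d)⇒(a) in Theorem 2.2

Take $\alpha=\alpha(d)$ and $q$ from Section B, and put $s_0=2q+1/\alpha+2$. Assume (d), and choose $\phi_n\in\mathcal P_n$ with $Z(M^{\phi_n})\le Y^*+An^{-s_0}$ almost surely. By (5),

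$$M^*_\theta-M^{\phi_n}_\theta\le An^{-s_0}.$$

The left-hand side has mean zero, so

$$\mathbb{E}|M^*_\theta-M^{\phi_n}_\theta|\le An^{-s_0}. \tag{15}$$

By Lemma B.3, the polynomials $\psi_n=\phi_{n}-\phi_{n-1}$ satisfy $\|\psi_n\|\le An^{2q-s_0}$.

We extend $\nabla v$ from $\overline\Omega$ by the device of Pawłucki and Pleśniak [21]. Let $0\le\chi_n\le1$ be smooth, equal to $1$ on $\overline\Omega$, supported within distance $n^{-1/\alpha}$ of it, and such that $|\nabla\chi_n|\le An^{1/\alpha}$. Lemma B.2 gives $\|\chi_n\nabla\psi_n\|_{C^1}\le An^{-2}$. Hence

$$V=\nabla\phi_1+\sum_{n\ge2}\chi_n\nabla\psi_n$$

is a $C^1$ vector field on $\mathbb{R}^d$, and $\nabla\phi_n\to V$ uniformly on $\overline\Omega$. By (15),

$$\int_0^\theta e^{-rt}\big((V-\nabla v)^T\sigma\big)(X_t)\,dW_t=0 .$$

Since $G>0$, Itô's isometry shows that $V=\nabla v$ on $\overline\Omega$.

Fix $x\in\Gamma$. Near $x$, the $C^1$ field $F=V-\nabla g$ equals $\nabla u$ in $\mathcal C$ and vanishes on $\Gamma$. Passing to the limit at $x$ in the equation $Hu=-f$, we obtain

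$$\tfrac12\operatorname{tr}\big(\sigma\sigma^T\,DF\big)(x)=f(x)>0 .$$

Some component $F_j$ therefore has nonzero gradient at $x$. Near $x$, the set $\Gamma$ is thus contained in the $C^1$ hypersurface $\{F_j=0\}$.

This hypersurface cuts a small neighbourhood of $x$ into two connected open parts. Neither meets $\partial\mathcal C$, so each lies either in $\mathcal C$ or outside $\overline\Omega$. They cannot both lie in $\mathcal C$, since $x$ would then be an interior point of $\overline\Omega$. Hence one of them lies in $S$, and $S$ has lower density at least $1/2$ at $x$. ∎

## D Proof of Theorem 3.1

Now $\Gamma$ is regular, so we take $\alpha=1/2$ and $q=2d+5$. We first reduce the covering event to a bound in a single direction, as is usual for random convex hulls (see [16]).

**Lemma D.1** *Suppose that, for some $q'$ and all large $n$, the law $\mathbb{Q}$ of a sampled path satisfies*

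$$\mathbb{Q}\big(M^\phi_\theta\le-\tfrac12n^{-q}\big)\ge n^{-q'}\qquad\text{for all }\phi\in\mathcal P_n\text{ with }\|\phi\|=1. \tag{16}$$

*Then $\mathcal E_{n,N}$ has probability at least $1-e^{-n}$ for large $n$ and $N\ge n^{q'+d+1}$.*

**Proof.** Normalise $\phi(x_0)=0$. On $\overline\Omega$ we then have $|\phi|\le A\|\phi\|$ and, by Lemma B.2, $|H\phi|\le An^2\|\phi\|$. So $|M^\phi_\theta|\le An^2\|\phi\|$ along every continuous path.

The unit sphere has an $n^{-q-3}$-net with at most $\exp(An^d\log n)$ elements. Suppose that, for each element of the net, the event in (16) occurs on some path. Then $\mathcal E_{n,N}$ holds for large $n$. The probability that this fails is at most

$$\exp\big(An^d\log n-Nn^{-q'}\big)\le e^{-n}.\qquad∎$$

Under (E), Lemma B.3 gives (16) with $q'=q$. Since $q+d+1=3d+6$, this proves the first assertion. For (P) we verify (16) in two steps. Fix $\phi$ with $\|\phi\|=1$.

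*Change of drift.* The exit time of a uniformly elliptic diffusion from a bounded set has an exponential tail. Hence, for $T=A\log n$ with $A$ large, the event

$$B=\{M^\phi_\theta\le-n^{-q},\ \theta\le T\}$$

has probability at least $n^{-q}/2$ under the law $\mathbb{P}$ of $X$. Let $\tilde{\mathbb{P}}$ be the law of $\tilde X$. Girsanov's theorem and the Cauchy–Schwarz inequality give $\mathbb{P}(B)^2\le e^{AT}\tilde{\mathbb{P}}(B)$. So there is $q'$ such that, for large $n$,

$$\tilde{\mathbb{P}}\big(M^\phi_\theta\le-n^{-q}\big)\ge2n^{-q'}. \tag{17}$$

*Discretisation.* Let $X^\Delta$ be the Euler polygon driven by the same Brownian motion as $\tilde X$, and let $\theta^\Delta$ be its exit time from $\mathcal C$. Put $\epsilon=n^{-2(q+q')-5}$. Let $\theta^-$ be the first time at which $\tilde X$ comes within $\epsilon$ of $\Gamma$. Let $\theta^+$ be the first time at which it is at distance $\epsilon$ from $\overline\Omega$. We discard three events, each of probability $o(n^{-q'})$ uniformly in $\phi$.

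1. The first is $\{\theta^+>T'\}$, where $T'=A\log n$ with $A$ large.

2. The second is that $M^\phi(\tilde X)$ oscillates by more than $n^{-q}/4$ on $[\theta^-,\theta^+]$. The $\epsilon$-neighbourhoods of $\overline\Omega$ are uniformly smooth, so their mean exit time functions are uniformly Lipschitz. This gives $\mathbb{E}(\theta^+-\theta^-)\le A\epsilon$. By Lemma B.2, $M^\phi(\tilde X)$ is an Itô process with bounded coefficients up to $\theta^+$. Its expected oscillation on the interval is thus at most $A\sqrt\epsilon$, and the event has probability at most $An^q\sqrt\epsilon$.

3. The third is $\{\sup_{t\le T'}|\tilde X_t-X^\Delta_t|\ge\epsilon\}$. The strong error bound for the Euler scheme, including the interpolation error, gives
$$\mathbb{E}\sup_{t\le T'}|\tilde X_t-X^\Delta_t|^2\le Ae^{AT'}\Delta^{1/2}.$$
So this event has probability $o(n^{-q'})$ if $\Delta\le n^{-p}$ with $p$ large.

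Outside these events, both $\theta^\Delta$ and the exit time $\theta$ of $\tilde X$ lie in $[\theta^-,\theta^+]$. By Lemma B.2, the derivatives of $\phi$ of orders one to three are at most $An^4$ within distance $2\epsilon$ of $\overline\Omega$. Formula (2) then gives, for large $n$,

$$\big|M^\phi_{\theta^\Delta}(X^\Delta)-M^\phi_{\theta}(\tilde X)\big|\le An^4\epsilon+\tfrac14n^{-q}\le\tfrac12n^{-q}.$$

Together with (17), this proves (16) for the law of $X^\Delta$. We increase $p$ so that $p\ge q'+d+1$ and apply Lemma D.1. ∎
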